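# A Unified Characterization of Learnable Value-Function Classes for Reinforcement Learning with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner in a large environment is usually given a class of candidate value functions. We ask what it gains if all it knows is that the class contains the optimal one. We study discounted problems with a simulator, noisy costs and arbitrarily many actions, and show that a combinatorial parameter of the class, its *peak number*, decides the question. Suppose the peak number is finite at every scale. Then, at any fixed discount factor and accuracy, $O(\log^2 n\log\log n)$ samples estimate all optimal action values of a problem with $n$ distinct feature values, in Markov decision processes and zero-sum Markov games alike. Otherwise, for some discount factor and accuracy, order $n$ samples are needed already in a (minimizing or maximizing) Markov decision process. A second theorem determines the sample complexity of each problem with a finite class $F$, up to a factor $\log|F|$ and further logarithms. We apply the theorems to Markov games, monotone value functions, linear features, and simulators restricted to states already seen.

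## 1 Introduction

A value-function-based algorithm seeks the fixed point of an operator that it can only sample. Szepesvári & Littman (1999) showed that many such algorithms converge for the same two reasons: the operator contracts in the supremum norm, and it can be approximated at its fixed point. To share experience among states, they compose the operator with a non-expansion that spreads each update. They also observe that a good spreading rule requires advance knowledge of the optimal values.

Such knowledge is now usually expressed by a class of functions that contains the optimal value function. This assumption is called *realizability*. For which classes does it help? And can a learner do better than a contraction argument?

The known positive results mostly assume more. Some require a few states that control all the others (Gordon 1995; Tsitsiklis & Van Roy 1996; Zanette et al. 2019). Others restrict the dynamics, for example to be deterministic and noiseless (Wen & Van Roy 2013) or of low Bellman rank (Jiang et al. 2017). For linear classes, realizability alone can require exponentially many samples (Weisz, Amortila, & Szepesvári 2021), although linear state values are tractable with few actions (Weisz et al. 2021). We know of no earlier necessary and sufficient condition on a general class.

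This paper gives one. Section 2 states it, together with a quantitative theorem for individual problems. Section 3 applies these results to particular models and classes, and Section A proves them. All bounds count samples, not computation.

### 1.1 Learning from a Simulator

Fix $0<\gamma<1$. A value function is a vector indexed by a finite set $Z$ of *components*, and $\|\cdot\|$ is the supremum norm. An environment assigns to each $z\in Z$ a backup $T_z:\mathbb R^Z\to\mathbb R$. The optimal value function is the solution of $v^*(z)=T_zv^*$. We consider two formats.

*Action values.* The components are state-action pairs, and
$$T_zf=c(z)+\gamma\sum_y \Pr(y|z)\bigotimes_b f(y,b).$$
The known operation $\bigotimes$ is a minimum or a maximum in a Markov decision process (MDP). In a zero-sum Markov game, actions are pairs and $\bigotimes$ is a min-max or the value of a matrix game. One *sample* at $z$ is a next state and a noisy cost.

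*State values.* The components are states, and
$$T_zf=\bigotimes_a\Big(c(z,a)+\gamma\sum_y\Pr(y|z,a)f(y)\Big),$$
with the same choices of $\bigotimes$ and at most $2^L$ actions per state. One sample at $z$ is a next state and a noisy cost for each action there.

A *model* fixes $Z$, the format, the permitted operations $\bigotimes$, and $L$. Transition probabilities and real mean costs are arbitrary and unknown. We write $\mathcal T_z$ for the set of backups that the model permits at $z$. This set is closed under adding constants.

Samples are independent. Cost noise has mean zero, is 1-sub-Gaussian, and is independent of the next states. Candidate values lie in $[0,1]$, so the noise may be as large as their range. Except in Section 3.6, the learner chooses freely and adaptively where to sample.

Every backup satisfies
$$T_zf-T_zg\le\gamma\max(f-g),\tag{1}$$
where the maximum is over components. So does the empirical backup $\hat T_z$, formed from the average costs and observed transition frequencies of $k$ samples. For each fixed $f\in[0,1]^Z$, Hoeffding's inequality gives
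$$\Pr\big(|\hat T_zf-T_zf|>t\big)\le2e^{-kt^2/\sigma^2}.\tag{2}$$
Here $\sigma^2=3$ for action values. For state values $\sigma^2=3(L+1)$, by a union bound and the inequality $\min(1,u)\le u^{1/(L+1)}$.

## 2 The Characterization Theorems

### 2.1 Definitions and Theorem

Let $\mathcal F$ be a nonempty class of functions from an arbitrary set $\Omega$ to $[0,1]$. A *problem of size $n$* consists of a model and a known feature map $\phi:Z\to\Omega$ that takes at most $n$ values. The learner is promised only that $v^*=f\circ\phi$ for some $f\in\mathcal F$. It *solves the problem to accuracy $\varepsilon$* if, in every such environment, it returns $\hat v$ with $\|\hat v-v^*\|\le\varepsilon$ with probability at least $3/4$. Throughout, $0<\varepsilon<1/2$.

**Definition 1** *Functions $f_1,\dots,f_n$ have* upward $\eta$-peaks *at $\omega_1,\dots,\omega_n$ if*
$$f_i(\omega_i)\ge f_j(\omega_i)+\eta\quad\text{for all }j\ne i.$$
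*They have* downward $\eta$-peaks *if instead $f_i(\omega_i)\le f_j(\omega_i)-\eta$ for all $j\neq i$. The* peak number $\mathrm{pk}(\eta)$ *is the supremum of $n$ over both kinds of configuration in $\mathcal F$.*

The definition mentions neither dynamics nor an optimality criterion. Our main result follows. The notation $\tilde O$ hides powers of logarithms of the quantities displayed.

**Theorem 2**

1. *Suppose $\mathrm{pk}(\eta)<\infty$ for all $\eta>0$. For every $\gamma$ and $\varepsilon$ there is a constant $C=C(\mathcal F,\gamma,\varepsilon)$ such that every problem of size $n\ge3$, in every model, can be solved to accuracy $\varepsilon$ with $C\sigma^2\log^2n\log\log n$ samples. If $\mathcal F$ is finite, then*
$$\tilde O\left(\frac{\sigma^2\,\mathrm{pk}\big((1-\gamma)\varepsilon/4\big)\,\ln|\mathcal F|}{(1-\gamma)^3\varepsilon^2}\right)$$
*samples suffice, whatever the size.*

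2. *Suppose $\mathrm{pk}(\eta)=\infty$ for some $\eta>0$. Let $\gamma\ge1-\eta$, $\varepsilon<\eta/2$ and $n\ge3$. Then some MDP problem of size $n$ requires $n/52$ samples. This holds for action values, and for state values when $L\ge2\log_2n$. The MDP can be taken to minimize if downward peaks are unbounded in number, and to maximize if upward peaks are.*

If $\mathcal F$ is closed under $f\mapsto1-f$, minimizing MDPs suffice in Part 2. A table with one entry per feature value uses $O(\sigma^2n\log n)$ samples at fixed $\gamma$ and $\varepsilon$ (Section 3.5). Thus a class either always gives an exponential saving over a table, or sometimes gives essentially none.

The peak number resembles the star number of active learning (Hanneke & Yang 2015), whose relation to the eluder dimension was studied with Ramsey's theorem by Li et al. (2022). The difference is that the functions $f_j$, $j\neq i$, need not agree at $\omega_i$, even approximately. For example, linear functions on a Euclidean ball have small eluder dimension, but nearly orthogonal vectors give them exponentially many peaks.

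### 2.2 The Complexity of a Single Problem

Part 2 is qualitative: it does not give a lower bound proportional to a finite peak number. We now give a quantity that governs each individual problem.

Fix a model and a finite class $F\subset[0,1]^Z$ that contains $v^*$. A *task* assigns to each $f\in F$ a nonempty set of correct answers. In an *estimation task*, an answer is correct if it is within $\varepsilon$ of $f$ on a given set of components. Another example, for action values, is to name an $\varepsilon$-optimal action at each of some given states.

**Definition 3** *A distribution $p$ on $F$ is* $\beta$-ambiguous *if every answer is wrong with $p$-probability at least $\beta$. Put*
$$\Gamma(p)=\max_{z\in Z}\ \inf_{T\in\mathcal T_z}E_{f\sim p}\big[(f(z)-Tf)^2\big],\qquad \delta_\beta=\inf\{\Gamma(p):p\text{ is }\beta\text{-ambiguous}\}.$$
*"Ambiguous" means $\frac12$-ambiguous.*

We call $f(z)-Tf$ the *residual* of $f$. By Inequality (1), adding a constant to $T$ puts all residuals in $[-1,1]$, so $\Gamma(p)\le1$.

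**Theorem 4** *Let $0<\kappa<\beta<1$, and suppose that a $\beta$-ambiguous distribution exists.*

1. *A learner whose error probability is at most $\beta-\kappa$ whenever $v^*\in F$ needs at least $4\kappa^2/\delta_\beta$ samples in the worst case, even if it is told the transition probabilities.*

2. *For $0<\delta\le\delta_\beta$, some learner has error probability at most $\beta+\kappa$ and uses*
$$\tilde O\big(\sigma^2\,\delta^{-1}\ln|F|\,\ln(2/\kappa)\big)$$
*samples. For an estimation task with $\beta=\frac12$, its error probability is at most $\kappa$. If $v^*$ is only within $\sqrt\delta/32$ of some $f^\circ\in F$, the same guarantees hold with correctness judged by $f^\circ$.*

For estimation, the sample complexity therefore lies between $1/(4\delta_{1/2})$ and $\tilde O(\sigma^2\ln|F|/\delta_{1/2})$. In the worst case, knowing the whole transition law saves no more than this logarithmic gap.

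The form of the theorem is familiar from query learning (Hegedüs 1995; Dasgupta 2005; Feldman 2017) and from the decision-estimation coefficient (Foster et al. 2021). The general upper bound for that coefficient pays for estimating the environment, which here can have an enormous number of parameters. Its value-based version (Foster et al. 2023) pays $\ln|F|$ instead but, to our knowledge, has no general matching lower bound. Discarding candidates by their residuals is also a standard device (Jiang et al. 2017). In our setting the two bounds meet, and the dynamics can often be removed from the formula, as we show next.

## 3 Analysis of Models and Classes

Unless stated otherwise, the task is estimation on all of $Z$ with success probability $3/4$.

### 3.1 Action Values

Write $V_f(y)=\bigotimes_bf(y,b)$.

**Proposition 5** *For action values, in MDPs and in Markov games,*
$$\sqrt{\Gamma(p)}=\max_z\max_u\Big(E_p[u(f)f(z)]-\gamma\max_yE_p[u(f)V_f(y)]\Big),$$
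*where $u$ ranges over the real functions on the support of $p$ with $E_pu=0$ and $E_pu^2\le1$.*

*Proof.* Optimizing the cost leaves the standard deviation of $f(z)-\gamma\sum_y\Pr(y|z)V_f(y)$. This equals its largest inner product with an admissible $u$. The inner product is affine in $u$ and in $\Pr(\cdot|z)$, so the minimax theorem lets us minimize over the transition law first. □

With Theorem 4, this expresses the sample complexity under realizable action values through $F$ and $\gamma$ alone, for any fixed action sets.

### 3.2 State Values in Markov Games

For $z\in S\subseteq Z$, define the *excess*
$$e_{z,S}(f,g)=\Big(f(z)-g(z)-\gamma\max_S(f-g)\Big)_+,\qquad e_z=e_{z,Z}.$$
If $e_z(f,g)>0$, Inequality (1) prevents $f$ and $g$ from both having zero residual at $z$. In games, nothing more can be inferred.

**Lemma 6** *Let $\Theta\subseteq F$, and let $s:\Theta\to[0,\infty)$ satisfy $s(f)+s(g)\ge e_{z,S}(f,g)$ for all $f,g\in\Theta$. Then*
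$$Tf=\min_{g\in\Theta}\max_{y\in S}\big(g(z)+s(g)-\gamma g(y)+\gamma f(y)\big)$$
*satisfies $|Tf-f(z)|\le s(f)$ on $\Theta$.*

*Proof.* The choice $g=f$ gives $Tf\le f(z)+s(f)$. Every choice of $g$ gives at least $f(z)-e_{z,S}(f,g)+s(g)\ge f(z)-s(f)$. □

This $T$ is the backup of a deterministic game in which the minimizer names $g$ and the maximizer then names the next state. It is also a backup for the worst-case criterion of Heger (1994). The construction is the extension formula of McShane (1934), and its reading as a game goes back to Kolokoltsov (1992).

The *game model* is the state-value model that permits min-max and has $L\ge\log_2(|F||Z|)$. Let
$$W(p)=\max_z\ \max\ E\big[e_z(f,g)^2\big],$$
where the inner maximum is over joint laws of $(f,g)$ with both marginals equal to $p$.

**Theorem 7** *In every model, $\Gamma(p)\ge W(p)/4$. In the game model, also $\Gamma(p)\le W(p)$.*

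*Proof.* For any backup at $z$ with residuals $r$, Inequality (1) gives $e_z(f,g)\le|r(f)|+|r(g)|$. Hence $E[e_z^2]\le4E_pr^2$.

For the converse, fix $z$. Linear-programming duality gives functions $u_1,u_2$ on the support of $p$ with
$$u_1(f)+u_2(g)\ge e_z(f,g)^2,\qquad E_p[u_1+u_2]\le W(p).$$
Since $\min u_1+\min u_2\ge0$, moving a constant from one to the other makes both nonnegative. Apply Lemma 6 with $S=Z$ and $s=\sqrt{u_1+u_2}$. □

Matchings of violating pairs play a similar role in property testing (Berman, Raskhodnikova, & Yaroslavtsev 2014). Here they show that the contraction argument, applied to pairs of candidates at adaptively chosen states, is optimal for the game model up to the logarithmic factors of Theorem 4.

### 3.3 The Price of a Unified Analysis

The backups of a minimizing MDP are also concave. An analysis that ignores this can lose an exponential factor.

**Proposition 8** *For every $k\ge2$ there is a class of $2^k$ state-value functions that, at accuracy $1/4$, needs $2^{k-3}$ samples in the game model with $L=3k$, but only $\tilde O\big(\sigma^2k^2/(\gamma(1-\gamma))^2\big)$ samples in minimizing MDPs.*

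*Proof.* The states are the indices $1,\dots,k$ and the ordered pairs $(a,b)$ of distinct elements of $\{\pm1\}^k$. For $\theta\in\{\pm1\}^k$, let
$$f_\theta(i)=\tfrac12(1+\gamma\theta_i),\qquad f_\theta(a,b)=\tfrac12\big(1+\mathbf 1[\theta=a]-\mathbf 1[\theta=b]\big).$$
Then $\max(f_\theta-f_{\theta'})=1$ for $\theta\ne\theta'$. The excess at an index is always zero. The excess at $(a,b)$ is at most 1, and is zero unless $\theta=a$ or $\theta'=b$. So the uniform distribution has $W\le2^{1-k}$, and Theorems 4 and 7 give the lower bound.

Now let $T$ be a concave backup at $z$ with residuals $r$, and let $q$ be a distribution on $F$ with mean $\bar g$. Jensen's inequality and (1) give
$$E_qr-r(f)\ge\bar g(z)-f(z)-\gamma\max(\bar g-f).\tag{3}$$
Let $p$ be ambiguous, so that its atoms are at most $1/2$. There are two cases.

*Some $f$ has $p(f)\ge1/(4k)$.* Let $q$ be $p$ conditioned on the other functions. Then $\max(\bar g-f)\ge1/2$, and at a maximizing $z$ the right side of (3) is at least $(1-\gamma)/2$.

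*All atoms are smaller than $1/(4k)$.* For some index $i$, both values of $\theta_i$ have probability at least $1/(2k)$. Otherwise the vector of majority signs would have probability above $1/2$. Let $q$ be $p$ conditioned on $\theta_i=1$; its atoms are at most $1/2$. For every $f$ with $\theta_i=-1$,
$$\bar g(i)-f(i)=\gamma,\qquad\max(\bar g-f)\le\max(\gamma,3/4).$$
At $z=i$, the right side of (3) is therefore at least $\gamma(1-\gamma)/4$.

In both cases $z$ does not depend on $T$, and the conditional means of $r$ on two events of probability at least $1/(4k)$ differ by at least $\gamma(1-\gamma)/4$. Thus $\Gamma(p)\ge\gamma^2(1-\gamma)^2/(256k)$, and Theorem 4 applies. □

### 3.4 Monotone Value Functions

In queueing and inventory problems, optimal values are often known to be monotone. Logarithmic dependence on the number of states is known when backups preserve monotonicity (Halman et al. 2014). It is enough for $v^*$ alone to be monotone.

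**Corollary 9** *Let $Z$ be a partially ordered set with $n\ge3$ elements and largest antichain of size $k$. Suppose only that $v^*:Z\to[0,1]$ is nondecreasing. In every model,*
$$\sigma^2\,\mathrm{poly}\big(k,1/\varepsilon,1/(1-\gamma)\big)\,\log n\,\log\log n$$
*samples suffice. For state values in games with $L\ge\log_2(kn)$ and $k\ge2$, at least $k/4$ are necessary.*

*Proof.* By Dilworth's theorem, $Z$ is a union of $k$ chains. If $z_1<z_2$ carry $\eta$-peaks of the same configuration, monotonicity gives $f_2(z_2)\ge f_1(z_1)+\eta$, for either direction of the peaks. Hence $\mathrm{pk}(\eta)\le k(1+1/\eta)$.

Let $\delta$ be the lower bound (4) of Section A.3 for accuracy $\varepsilon/2$, and let $\zeta=\sqrt\delta/32\le\varepsilon/2$. The nondecreasing functions whose values are multiples of $\zeta$ form a $\zeta$-net of size at most $(n+1)^{k/\zeta}$. Apply Theorem 4 to this net.

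For the lower bound, take an antichain $a_1,\dots,a_k$, and let $U$ be the set of elements strictly above one of its members. Let $f_i$ be the indicator of $U\cup\{a_i\}$. The excess $e_z(f_i,f_j)$ is at most 1 and vanishes unless $z=a_i$. So the uniform distribution has $W\le1/k$. □

For action values that are monotone in a totally ordered state, $k$ is the number of actions.

### 3.5 Linear Features and Fixed Anchors

Call $C\subseteq Z$ a *$\lambda$-anchor set* for a class $F$, finite or not, if
$$\max_C|f-g|\ge\lambda\|f-g\|\quad\text{for all }f,g\in F.$$
Let $\mathrm{an}(\lambda)$ be the least size of such a set. One component for each feature value always forms a 1-anchor set.

Part 1 below is a version of the classical fitted-iteration argument, as in Proposition 9 of Szepesvári & Littman (1999) and Zanette et al. (2019). Part 2 is its converse for every linear class.

**Theorem 10**

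1. *For any class, any model and $\gamma<\lambda\le1$, it suffices to take $\big\lceil\sigma^2\ln(8|C|)/((\lambda-\gamma)\varepsilon)^2\big\rceil$ samples at each member of a nonempty $\lambda$-anchor set $C$.*

2. *Let $H\subseteq\mathbb R^Z$ be a subspace of dimension $d\ge1$, and let $F=\{\frac12+h:h\in H,\ \|h\|\le\frac12\}$. Put $K=\lceil d\ln(72/\gamma)\rceil$. Suppose $\varepsilon\le1/8$ and $\mathrm{an}(\gamma/4)\ge64K^2$. For state values with $L\ge\log_2|Z|$, at least*
$$\frac{\mathrm{an}(\gamma/4)}{2^{16}K^2\varepsilon^2}$$
*samples are necessary, even in minimizing MDPs with known deterministic transitions.*

*Proof.* For $u\in\mathbb R^C$, let
$$(\Pi u)(z)=\inf_{f\in F}\big(f(z)+\lambda^{-1}\max_C|u-f|\big).$$
This map is $\lambda^{-1}$-Lipschitz, and $\Pi(f|_C)=f$ for $f\in F$. So $u\mapsto(\hat T_z\Pi u)_{z\in C}$ is a contraction with index $\gamma/\lambda$. Its fixed point $\hat u$ satisfies
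$$\|\Pi\hat u-v^*\|\le\frac{\max_{z\in C}|\hat T_zv^*-v^*(z)|}{\lambda-\gamma}.$$
Inequality (2), used only at $v^*$, proves Part 1.

For Part 2, put $A=\mathrm{an}(\gamma/4)$ and $s=\gamma/24$. Choose an $s$-net $\mathcal N$ of the unit sphere of $H$. Choose also an $s$-net $Z'$ of $Z$, viewing states as functionals on $H$ in the dual norm. By the volume bound, both can have at most $e^K$ elements.

Say that $h$ is *visible* at $z$ if $|h(z)|\ge\gamma/4+s$. Let $\pi$ be the largest probability with which a random state can make each $h\in\mathcal N$ visible. With positive probability, $\lceil K/\pi\rceil$ independent such states make every $h\in\mathcal N$ visible somewhere, and then they form a $\gamma/4$-anchor set. Hence $\pi\le2K/A$. By the minimax theorem, some random $h\in\mathcal N$ is visible at each fixed state with probability at most $\pi$.

Draw $m=\lfloor A/(16K)\rfloor$ independent copies $h_i$, so that $m\pi\le1/8$. Change signs so that $h_i(y_i)=-1$ for some state $y_i$ determined by $h_i$. We bound two bad events.

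- The expected number of pairs $i\ne j$ with $h_j$ visible at $y_i$ is at most $m/8$. This number exceeds $m/2$ with probability at most $1/4$.
- The probability that $K$ of the functions are visible at one point of $Z'$ is at most $e^K8^{-K}<1/2$.

Fix an outcome that avoids both events, and delete one index from each offending pair. There remain $n\ge m/2\ge\max(2K,A/(64K))$ functions. They satisfy $|h_j(y_i)|\le\gamma/3$ for $i\ne j$. For every state $z$, the set $G_z=\{j:|h_j(z)|\le\gamma/3\}$ omits fewer than $K$ indices.

Let $f_j=\frac12+4\varepsilon h_j$. These functions are more than $2\varepsilon$ apart, so their uniform distribution is ambiguous. At state $z$, let action $i\in G_z$ lead to $y_i$, with backup
$$T_zf=\min_{i\in G_z}\big(f_i(z)-\gamma f_i(y_i)+\gamma f(y_i)\big).$$
Evaluate this at $f_j$ with $j\in G_z$. Action $j$ gives $f_j(z)$, and any other action gives at least $f_i(z)+8\gamma\varepsilon/3\ge f_j(z)$. So the residual of $f_j$ is zero. Every other residual is at most $16\varepsilon$ in absolute value, by (1). The mean squared residual is at most $256\varepsilon^2K/n\le2^{14}\varepsilon^2K^2/A$, and Lemma 12 completes the proof. □

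Suppose that some algorithm learns a linear class with polynomially many samples in these deterministic MDPs, at a fixed discount factor $\gamma$. Then the contraction of Part 1 does so in every model with polynomial $\sigma^2$, at every fixed discount factor below $\gamma/4$.

For linear functions on $Z=\{\pm1\}^d$, a random sign vector and Hoeffding's inequality give $\mathrm{an}(\lambda)\ge\frac12e^{d\lambda^2/2}$. This recovers an exponential bound of the kind proved by Weisz, Amortila, & Szepesvári (2021). Our proof borrows their idea of one action for each candidate. Like theirs, it uses many actions.

### 3.6 Simulators Restricted to States Already Seen

Suppose now that the learner must estimate $v^*(z_0)$, and may sample only at $z_0$ and at components of states that it has observed. For a finite class $F$ that admits an ambiguous distribution for this task, let
$$\rho=\min_{S\ni z_0}\ \min_{p\text{ ambiguous}}\ \max_{z\in S}\ E\big[e_{z,S}(f,g)\big],$$
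where $f$ and $g$ are *independent* with law $p$.

**Theorem 11** *In every model, $\tilde O(\sigma^2\rho^{-4}\ln|F|)$ samples suffice for this task. In the game model, $c\rho^{-2/5}/\ln(2|Z|)$ samples are necessary, where $c>0$ is an absolute constant.*

*Proof.* Keep a set $V$ of candidates, initially $F$, and the set $S$ of accessible components. In each round, let $p$ be the ambiguous distribution on $V$ of largest entropy, and repeat the following step.

Choose $z\in S$ with $E[e_{z,S}]\ge\rho$, and take $\lceil64\sigma^2\Lambda/\rho^2\rceil$ samples there. This enlarges $S$ to a set $S'$. Let
$$D=\{f\in V:|\hat T_zf-f(z)|>\rho/8\}.$$
If $p(D)\ge\rho/16$, delete $D$ from $V$ and end the round.

The empirical backup depends only on components in $S'$. So for $f,g\in V\setminus D$,
$$e_{z,S}(f,g)\le\max_{S'}(f-g)-\max_S(f-g)+\rho/4.$$
If the round does not end, pairs that meet $D$ contribute at most $\rho/4$ to $E[e_{z,S}]$, because the excess is at most 2. Hence $E[\max_S(f-g)]$ rises by at least $\rho/2$. This expectation lies in $[0,1]$, so a round has at most $1+2/\rho$ steps.

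By Lemma 13, no ambiguous distribution remains after $1+16\ln|F|/\rho$ rounds. The values of the candidates at $z_0$ then lie in an interval of length $2\varepsilon$, whose midpoint we return. Let $\Lambda$ be the logarithm of eight times the bound on the total number of steps. By (2), $v^*$ survives with probability at least $3/4$.

For the lower bound, take $S$ and $p$ that attain $\rho$. Put $\eta=\rho^{1/5}$ and $n=\lfloor\rho^{-2/5}/2\rfloor$. At least one sample is always needed, so by choosing $c$ small we may assume $n\ge300$. Draw $f_1,\dots,f_n$ independently from $p$.

For $z\in S$, join $i$ and $j$ by an edge if their excess $e_{z,S}$, in either order, exceeds $\eta$. Each edge has probability at most $2\rho/\eta$. Disjoint edges are independent, so $m$ disjoint edges exist with probability at most $(n^2\rho/\eta)^m\le4^{-m}$. Take $m=\lceil\log_2(2|Z|)\rceil$. With probability at least $3/4$, no $z\in S$ has $m$ disjoint edges.

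An empirical distribution function deviates from the true one by more than $t$ with probability at most $2e^{-2nt^2}$ (Massart 1990). Apply this to the values $f_i(z_0)$ with $t=1/20$. With probability at least $1/2$, the empirical distribution of the $f_i$ is $0.4$-ambiguous.

Fix an outcome with both properties. For each $z\in S$, put $s=2$ on the endpoints of a maximal matching and $s=\eta/2$ elsewhere. A function drawn several times receives the least of its values. Lemma 6 gives backups that never leave $S$ and have mean squared residual at most
$$\eta^2/4+8m/n=O(m\rho^{2/5}).$$
Choose any backups outside $S$, and apply Lemma 12 with $\beta=0.4$ and $\kappa=0.15$. □

Lemma 15, applied to $F$ restricted to each $S$, bounds $1/\rho$ by a polynomial in $\mathrm{pk}((1-\gamma)\varepsilon/4)$, $1/\varepsilon$ and $1/(1-\gamma)$. So a finite class with small peak number remains learnable with this weaker simulator. The learner uses only the two facts from which we started: backups contract, and they can be approximated at $v^*$.

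## 4 Conclusions

With a simulator and unrestricted action sets, realizability alone gives polylogarithmic sample complexity at all discount factors and accuracies, in both minimizing and maximizing MDPs, exactly when the peak number is finite at every scale. The same condition then suffices for zero-sum Markov games. For an individual finite class, the complexity is $1/\delta_{1/2}$ up to $\ln|F|$ and further logarithms. This finer quantity does depend on the model. In the game model it is determined by the contraction inequality, while MDPs can be exponentially easier.

Several questions remain. Our general learners enumerate the class, and efficient versions would need more structure. The lower bounds of Theorems 2, 10 and 11 use many actions. Theorem 4 covers few actions too, but its formula can be hard to evaluate. Finally, we have not treated learning from trajectories alone, where a state need not be seen twice.

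## A Proof of the Characterization Theorems

Sections A.1 and A.2 prove Theorem 4. Sections A.3 and A.4 then prove Theorem 2.

### A.1 Hiding the Solution in the Costs

**Lemma 12** *Let $p$ be a finitely supported $\beta$-ambiguous distribution on the class. Suppose that backups $T^0_z\in\mathcal T_z$ have residuals $r_z$ with $E_pr_z^2\le\Gamma$ at every component that the learner can sample under their transition law. Then error probability at most $\beta-\kappa$ requires $4\kappa^2/\Gamma$ samples, even if the learner is told these backups.*

*Proof.* In the reference environment, use the transitions and mean costs of $T^0$, and add one standard Gaussian variable to all the costs in each sample. In environment $f$, give this variable mean $r_z(f)$ at component $z$. The backups become $T^0_z+r_z(f)$, so $v^*=f$.

Let $P_0$ and $P_f$ be the laws of a run with at most $N$ samples, and let $N_z$ count the samples at $z$. The chain rule gives
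$$E_{f\sim p}\,\mathrm{KL}(P_0\|P_f)=\tfrac12\sum_zE_0[N_z]\,E_pr_z^2\le N\Gamma/2.$$
By Pinsker's and Jensen's inequalities, the average total-variation distance is at most $\sqrt{N\Gamma}/2$. Under $P_0$ the answer is independent of $f$, so it is wrong with probability at least $\beta$. Hence $\kappa\le\sqrt{N\Gamma}/2$. □

Approaching both infima in Definition 3 proves Part 1 of Theorem 4.

### A.2 Elimination Guided by Entropy

The $\beta$-ambiguous distributions supported on a set $V\subseteq F$ form a compact convex set. Write $\mathrm{Ent}$ for Shannon entropy. The next lemma is a case of the projection inequality of Csiszár (1975).

**Lemma 13** *Let $p$ maximize entropy in this set. If $p'$ is in the set and $p'(D)=0$, then $\mathrm{Ent}(p')\le\mathrm{Ent}(p)-p(D)$.*

*Proof.* The derivative of the entropy at $p$ in the direction $p'-p$ is not positive. This forces the support of $p'$ to lie in that of $p$, and gives $E_{p'}\ln(1/p)\le\mathrm{Ent}(p)$. Thus $\mathrm{Ent}(p')\le\mathrm{Ent}(p)-\mathrm{KL}(p'\|p)$. Finally, $\mathrm{KL}(p'\|p)\ge-\ln(1-p(D))\ge p(D)$. □

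We now prove Part 2 of Theorem 4. Put $\eta_j=2^{-j}$, and let $J$ be the least index with $\eta_J\le\sqrt\delta/4$. Set
$$\ell=J+1,\qquad q_j=\frac{\delta}{64\ell\eta_j^2},\qquad\Lambda=\ln\frac{4\ell(1+\ln|F|)}{q_0^2\kappa}.$$
Since $\eta_J>\sqrt\delta/8$, we have $q_j\le1$ for all $j\le J$.

**The learner.** Start with $V=F$. While $V$ supports a $\beta$-ambiguous distribution, perform the following round.

1. Let $p$ be such a distribution of largest entropy. Choose $z$ at which every $T\in\mathcal T_z$ has mean squared residual at least $\delta$ under $p$.
2. For $j=0,\dots,J$, perform *test $j$*: form $\hat T_z$ from $\lceil4\sigma^2\Lambda/\eta_j^2\rceil$ fresh samples, and let $D=\{f\in V:|\hat T_zf-f(z)|>\eta_j\}$. If $p(D)\ge q_j$, delete $D$ from $V$ and end the round.
3. If no test ends the round, stop and answer arbitrarily.

**The number of samples.** Give a round weight $q_j$ if its last test is test $j$. By Lemma 13, every round except the last lowers the largest entropy by at least its weight. So the weights sum to at most $1+\ln|F|$. A round of weight $q_j$ uses at most $7\sigma^2\Lambda/\eta_j^2=448\sigma^2\Lambda\ell q_j/\delta$ samples. The total is at most
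$$448\,\sigma^2\Lambda\ell\,(1+\ln|F|)/\delta.$$

**Correctness.** In test $j$, call $f$ *misestimated* if $|\hat T_zf-T_zf|>\eta_j/2$. Say that the test *fails* if $f^\circ$ is misestimated, or if the misestimated functions have $p$-mass above $q_0$. By (2) and Markov's inequality, a test fails with conditional probability at most $4e^{-\Lambda}/q_0$. There are at most $\ell(1+\ln|F|)/q_0$ tests. So with probability at least $1-\kappa$ none fails, which we now assume.

Let $r(f)=|T_zf-f(z)|$ for the true backup. By (1), $r(f)\le2\|f-v^*\|\le4$, and $r(f^\circ)\le\sqrt\delta/16<\eta_J/2$. Hence $f^\circ$ is never deleted. Moreover,
$$\delta\le E_pr^2\le4\eta_J^2+\sum_{j=0}^J16\eta_j^2\,p(r>2\eta_j).$$
As $4\eta_J^2\le\delta/4$, some $j$ has $p(r>2\eta_j)\ge2q_j$. If test $j$ is reached, it finds $p(D)\ge2q_j-q_0\ge q_j$. So Step 3 is never reached.

At the end, every distribution on $V$ admits an answer that is wrong with probability less than $\beta$. Only finitely many answers are distinguishable on $F$. The minimax theorem therefore gives a random answer that is wrong with probability less than $\beta$ for each $f\in V$. We return it, and the total error probability is at most $\beta+\kappa$.

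For estimation with $\beta=\frac12$, no two survivors differ by more than $2\varepsilon$ on a target component, since the uniform distribution on such a pair would be ambiguous. The componentwise midpoint of the largest and smallest surviving values is then correct for every survivor. □

### A.3 Peeling a Class with Few Peaks

We first show that one random member of a set of candidates can be nearly extremal at every component with substantial probability.

**Lemma 14** *Let $V\subset[0,1]^Z$ be finite and nonempty, with $\mathrm{pk}(\eta)\le P$. There is a distribution $\mu^+$ on $V$ such that, for every $z$,*
$$\mu^+\big\{f:f(z)>\max_{g\in V}g(z)-\eta\big\}\ge\frac1{4P}.$$
*There is a corresponding distribution $\mu^-$ for the minimum.*

*Proof.* Call $f$ *high* at $z$ if it lies in the displayed set. If the claim fails, the minimax theorem gives a random component at which each $f\in V$ is high with probability less than $1/(4P)$.

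Draw $2P$ independent such components $z_i$, and let $f_i$ maximize the value at $z_i$. For $j\ne i$, the function $f_j$ is independent of $z_i$. So the expected number of ordered pairs $i\neq j$ with $f_j$ high at $z_i$ is less than $P$. Take an outcome with fewer than $P$ such pairs, and delete one index from each. More than $P$ indices remain, and they have upward $\eta$-peaks, a contradiction. The argument for $\mu^-$ is the same. □

**Lemma 15** *Put $\eta=(1-\gamma)\varepsilon/4$, $P=\mathrm{pk}(\eta)$ and $b=\lceil2\ln(1/\varepsilon)/(1-\gamma)\rceil$. Let $p$ be finitely supported and ambiguous for an estimation task of accuracy $\varepsilon$. Then there are a component $z$ and sets $A,B$, each of $p$-mass at least $1/(20bP)$, such that*
$$e_z(f,g)\ge(1-\gamma)\varepsilon/2\quad\text{for all }f\in A,\ g\in B.$$

*Proof.* Remove mass from $p$ in continuous time. At time $t$, let $V_t$ be the support of the remaining measure. Remove mass at rate $\mu^++\mu^-$, where these distributions come from Lemma 14 for $V_t$. The support changes finitely often, so the process is well defined.

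Up to time $1/5$, at least $3/5$ of the mass remains. The diameter $d_t$ of $V_t$ then exceeds $2\varepsilon$. Otherwise the componentwise midpoint of $V_t$ would be correct with $p$-probability at least $3/5$.

Divide $[0,1/5]$ into $b$ equal intervals. Since $d_0\le1$ and $((1+\gamma)/2)^b\le\varepsilon$, one of them, say $[t',t]$, satisfies
$$d_t\ge\tfrac{1+\gamma}2\,d_{t'}.$$
Choose $z$ at which the values of $V_t$ have range $d_t$. Let $M$ and $m$ be the largest and smallest of these values, and put
$$A=\{f\in V_{t'}:f(z)>M-\eta\},\qquad B=\{g\in V_{t'}:g(z)<m+\eta\}.$$

For $u\in[t',t]$ we have $V_t\subseteq V_u\subseteq V_{t'}$. So throughout this interval, mass leaves each of $A$ and $B$ at rate at least $1/(4P)$. The interval has length $1/(5b)$, which gives the bound on $p(A)$ and $p(B)$. Finally, for $f\in A$ and $g\in B$,
$$e_z(f,g)\ge d_t-2\eta-\gamma d_{t'}\ge\tfrac{1-\gamma}2d_{t'}-2\eta\ge(1-\gamma)\varepsilon/2.\qquad\square$$

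Consider any backup at this $z$. By (1), either all of $A$ or all of $B$ has absolute residual at least $(1-\gamma)\varepsilon/4$. In every model, therefore,
$$\delta_{1/2}\ge\frac{(1-\gamma)^2\varepsilon^2}{320\,b\,\mathrm{pk}((1-\gamma)\varepsilon/4)}.\tag{4}$$

*Proof of Theorem 2, Part 1.* Neither composing with a feature map nor passing to a subclass increases peak numbers. If no ambiguous distribution exists, the midpoint is correct without sampling. For finite $\mathcal F$, the claim thus follows from (4) and Theorem 4 with $\kappa=1/4$.

For general $\mathcal F$, let $\delta$ be the right side of (4) at accuracy $\varepsilon/2$, and let $\zeta=\sqrt\delta/32\le\varepsilon/2$. These numbers do not depend on $n$.

Points are *$\alpha$-shattered* if each has a level such that every pattern of lying at least $\alpha$ above or at least $\alpha$ below the levels is realized in the class. We use the covering bound of Alon et al. (1997): if at most $d$ points are $\zeta/8$-shattered, then the restriction of the class to $n\ge3$ points contains a supremum-norm $\zeta$-net $F$ with
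$$\ln|F|=O\big((1+d)\ln^2(n/\zeta)\big).$$
The patterns with exactly one point above its level give upward $\zeta/4$-peaks. So we may take $d=\mathrm{pk}(\zeta/4)<\infty$.

Apply Theorem 4 to this net, at accuracy $\varepsilon/2$. The answer is within $\varepsilon/2+\zeta\le\varepsilon$ of $v^*$. In the sample bound of Section A.2, $\ell$ is constant, $\ln|F|=O(\log^2n)$ and $\Lambda=O(\log\log n)$. □

### A.4 Classes with Infinitely Many Peaks

*Proof of Theorem 2, Part 2.* We treat downward peaks. The other case follows by replacing $f$ with $1-f$ and the minimum with the maximum.

Put $\xi=n^{-1/2}$, and divide $[0,1]$ into finitely many intervals of length at most $\xi$. In a large configuration of downward $\eta$-peaks, color each pair $i<j$ by the intervals containing $f_i(\omega_j)$, $f_j(\omega_i)$ and $f_i(\omega_i)$. Ramsey's theorem gives $n+1$ indices whose pairs all have one color. Drop the last and renumber the rest.

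Let $a=f_1(\omega_2)$, $b=f_3(\omega_2)$ and $c=f_2(\omega_2)$. Then $c\le\min(a,b)-\eta$, and $f_j(\omega_i)$ is within $\xi$ of
$$a\ \text{ if }j<i,\qquad c\ \text{ if }j=i,\qquad b\ \text{ if }j>i.$$
Reversing the order if necessary, assume $a\ge b$. Since $a-c\le1$,
$$a-b\le a-c-\eta\le(1-\eta)(a-c)\le\gamma(a-c).$$
Hence $\theta=(a-b)/(\gamma(a-c))$ is a probability.

The MDP has states $y_0,\dots,y_{n-1}$. State $y_l$ offers the actions $i=l+1,\dots,n$, and action $i$ has feature $\omega_i$ wherever it is offered. For $l<n$, action $l$ costs $b-\gamma c$, and leads to $y_l$ with probability $\theta$ and to $y_0$ otherwise. Action $n$ costs $a-\gamma c$ and leads to $y_0$.

Under $f_j$, the value of $y_l$ is within $\xi$ of $c$ if $j>l$, and within $\xi$ of $a$ otherwise. So for $l<n$, the backup of action $l$ is within $\xi$ of $b$ if $j>l$, and within $\xi$ of $b+\gamma\theta(a-c)=a$ otherwise. The backup of action $n$ is always within $\xi$ of $a$.

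At any action $l$, the residual of $f_j$ is therefore at most $2\xi$ in absolute value if $j\ne l$, and at most 3 if $j=l$. Under the uniform distribution on $f_1,\dots,f_n$, every mean squared residual is at most $13/n$. This distribution is ambiguous, because the functions are at least $\eta>2\varepsilon$ apart. Lemma 12, with $\beta=1/2$ and $\kappa=1/4$, gives the bound $n/52$.

For state values, let the states be $\omega_1,\dots,\omega_n$, with the same costs. At $\omega_l$ with $l<n$, an action is a pair $(i,i')$ with $i>l$. It leads to $\omega_i$ with probability $\theta$ and to $\omega_{i'}$ otherwise. At $\omega_n$, an action selects any next state. The backups are those above, and there are at most $n^2$ actions per state. □
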